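# Approximating a Collection of Frequent Sets When False Positives Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A collection $\mathcal D$ of frequent sets can be summarized by $k$ spanning sets, each of which stands for all of its subsets. Afrati, Gionis, and Mannila gave a greedy algorithm that nearly maximizes the covered part of $\mathcal D$. They left open what can be done when a summary is also charged for the infrequent sets it covers.

We show that, unless P = NP, even an almost exact summary cannot be approximated in polynomial time. For all fixed $\epsilon>0$ and $\gamma<1/2$, it is NP-hard to distinguish two cases. In the first, $k$ sets cover all of $\mathcal D$ with at most $\epsilon|\mathcal D|$ false positives. In the second, every summary with up to $2^{(\log|\mathcal D|)^\gamma}k$ sets has Jaccard similarity below $\epsilon$ with $\mathcal D$. This holds when $\mathcal D$ is listed in full and the spanning sets are unrestricted. In particular, positives minus negatives has no constant-factor approximation.

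Short summaries are tractable. Given $\mathcal D$ in full, a summary whose error is within $\epsilon|\mathcal D|$ of the optimum can be found in time $2^{O(k\log^2(k/\epsilon))}|\mathcal D|^{O(1)}$.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data Mining; F.2.2 [Analysis of Algorithms and Problem Complexity]

**Keywords:** frequent itemsets, summarization, hardness of approximation

## 1. INTRODUCTION

Frequent-set mining [2] routinely returns more sets than anybody can read. Afrati, Gionis, and Mannila [1] proposed to report a short list of sets instead, with the understanding that every subset of a listed set is claimed to be frequent. Such a summary can err in two ways. It can miss frequent sets, and it can include infrequent ones. For example, the subsets of $ABC$, $ABD$, $ACD$, $BCD$, and $DE$ form a collection of 17 sets. The single set $ABCD$ summarizes it with two omissions and one false positive.

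To be precise, let $U$ be a set of items and let $\mathcal P(Z)$ denote the powerset of $Z$. A collection is *$k$-spanned* if it is the union of at most $k$ powersets $\mathcal P(Z_i)$ with $Z_i\subseteq U$. The sets $Z_i$ are its *spanners*. The frequent sets of a database form a downwards closed collection $\mathcal D$, which we assume nonempty. Its maximal sets form its *border*. The task posed in [1] is the following.

**Problem 1.** *Among the $k$-spanned collections, find one that is closest to $\mathcal D$.*

In [1], closeness is measured by the coverage $|\mathcal A\cap\mathcal D|$, and false positives are limited for each spanner separately. The greedy algorithm then achieves the ratio $1-1/e$. The first open problem of that paper concerns measures that account for the false positives of the whole summary. It suggests the number of positives covered minus the number of negatives covered, and reports that greedy can be arbitrarily bad for this measure.

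One might expect another algorithm to succeed, at least when a very good summary exists. If an exact summary exists, it is trivial to find, since it is the border. Moreover, as we show in Section 4, the spanners of an optimal summary can be taken from a list of polynomial length. Our main result is that these facts do not help. Logarithms are to base 2.

- Fix $\epsilon>0$ and $\gamma<1/2$. Suppose that $k$ spanners cover all of $\mathcal D$ with at most $\epsilon|\mathcal D|$ false positives. It is NP-hard to find a collection $\mathcal A$ with $|\mathcal A\cap\mathcal D|\ge\epsilon|\mathcal A\cup\mathcal D|$, even using $2^{(\log|\mathcal D|)^\gamma}k$ spanners. This allowance exceeds $k$ times any power of $\log|\mathcal D|$. If only a constant factor more spanners are allowed, the result holds for itemsets of bounded size.
- Consequently, unless P = NP, there is no constant-factor approximation for positives minus negatives, for the symmetric difference, or for coverage under a budget on the total number of false positives.
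- When $\mathcal D$ is listed in full, the symmetric difference can be minimized to within $\epsilon|\mathcal D|$ in time $2^{O(k\log^2(k/\epsilon))}|\mathcal D|^{O(1)}$. For fixed $\epsilon$ this is polynomial for $k$ up to $\log|\mathcal D|/(\log\log|\mathcal D|)^2$. Under the Exponential Time Hypothesis, polynomial time is impossible once $k$ reaches a certain power of $\log|\mathcal D|$.

Section 2 defines the measures. Section 3 proves the hardness result, and Section 4 gives the algorithm. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2. PROBLEM VARIANTS

We use the *net coverage* and the *Jaccard similarity*,
$$\mathrm{net}(\mathcal A)=|\mathcal A\cap\mathcal D|-|\mathcal A\setminus\mathcal D|,\qquad J(\mathcal A,\mathcal D)=\frac{|\mathcal A\cap\mathcal D|}{|\mathcal A\cup\mathcal D|}.$$
The symmetric difference satisfies $|\mathcal A\triangle\mathcal D|=|\mathcal D|-\mathrm{net}(\mathcal A)$. All our lower bounds come from one decision problem, where $0<\epsilon<1/2$ and $\rho\ge1$.

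**Problem 2** (Gap$(\epsilon,\rho)$). *Given a downwards closed collection $\mathcal D$, as a list of all its sets, and an integer $k$, distinguish the following cases.*

- *Yes: some $k$-spanned collection $\mathcal A$ satisfies $\mathcal D\subseteq\mathcal A$ and $|\mathcal A|\le(1+\epsilon)|\mathcal D|$.*
- *No: every $\rho k$-spanned collection $\mathcal A$ satisfies $J(\mathcal A,\mathcal D)<\epsilon$.*

The full list is the input form most favorable to an algorithm. From it one can compute the border in polynomial time. The border sets, taken as transactions with a support threshold of one transaction, form a database whose frequent sets are $\mathcal D$. Our lower bounds therefore also apply when the input is the border or the database.

## 3. SUMMARIES OF ARBITRARY LENGTH

We reduce from systems of linear equations. Each intended spanner stores an equation together with a solution of it. The solution is split into additive shares, and the sets of $\mathcal D$ contain too few shares to reveal it. Thus any choice of solutions covers $\mathcal D$.

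The choice matters for the false positives. Many of them reveal the name and value of one variable, but not the equation. Two equations produce the same false positives of this kind exactly when they give a common variable the same value. A small summary therefore requires consistent values.

Two things need care. We must count all subsets of the intended spanners, and we must analyze spanners that do not have the intended form.

### 3.1 Regular systems of equations

We consider lists of equations over a prime field $\mathbb F_q$. An equation $e$ has the form
$$\lambda_1(e)x_1(e)+\lambda_2(e)x_2(e)+\lambda_3(e)x_3(e)=b(e),$$
with three distinct variables and nonzero coefficients. Repeated equations count as different members of the list. The *value* of a system is the largest fraction of its equations satisfied by one assignment.

**Fact 1** (Håstad [11]). *For every prime $q$ and every $\delta>0$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $1/q+\delta$.*

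**Fact 2** (see [13]). *For every $\lambda>0$ there is an integer $g$ with the following property. For every $n$, one can construct in time polynomial in $n$ a $g$-regular multigraph on $n$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$.*

Call a system *$\Delta$-regular* if its variables are partitioned into $V_1,V_2,V_3$, with $x_c(e)\in V_c$ for all $e$ and $c$, and every variable occurs in exactly $\Delta$ equations. The next lemma is a standard degree reduction (compare [19]). We include the proof because we need the completeness error to be at most $1/\Delta$.

**Lemma 1.** *For every $\zeta>0$ there are a prime $q$ and an integer $\Delta$ such that, for $\Delta$-regular systems over $\mathbb F_q$, it is NP-hard to distinguish value at least $1-1/\Delta$ from value less than $\zeta$.*

*Proof.* Take a prime $q>57/\zeta$, take $g\ge2$ from Fact 2 with $\lambda=q^{-3/2}$, and put $\Delta=g^3$. Start from Fact 1 with $\delta=\min(1/q,1/\Delta)$.

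If a variable $x$ occurs $n$ times in position $c$, create $n$ new variables in $V_c$. Identify both the occurrences and the new variables with the vertices of the $n$-vertex graph, so that each occurrence has $g$ neighboring variables. Replace each equation by the $g^3$ equations obtained by substituting a neighbor for each of its three occurrences. The new system is $\Delta$-regular, and its value is at least the old value.

Now suppose the old value is at most $2/q$, and fix an assignment to the new variables. Let $\mu_o$ be the distribution of values on the neighbors of an occurrence $o$. Let $\mu_{x,c}$ be its average over the occurrences of $x$ in position $c$. Apply the eigenvalue bound to the indicator of each value and sum. This shows that $\|\mu_o-\mu_{x,c}\|_2^2$ has average at most $\lambda^2$. Hence $\|\mu_o-\mu_{x,c}\|_1$ has average at most $\lambda\sqrt q=1/q$.

The assignment therefore satisfies a fraction at most $\pi+3/q$, where $\pi$ is the probability that a random old equation is satisfied by independent draws from the distributions $\mu_{x_c(e),c}$. Give each old variable $x$ a value drawn from $\mu_{x,c}$, for a random position $c$ in which it occurs. This satisfies a fraction at least $\pi/27$ in expectation, so $\pi\le54/q$. The new value is at most $57/q$. □

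### 3.2 Constructing the collection

Fix $0<\epsilon<1/2$. Choose $0<\eta\le\epsilon/1000$ with $1/\eta$ an integer, and put
$$L=\frac{48}{\epsilon^2},\qquad \ell=\frac{32}{\epsilon^2\eta},\qquad \zeta=\frac{\epsilon}{16\ell^3}.$$
Take $q$ and $\Delta$ from Lemma 1, and consider a $\Delta$-regular system with $m$ equations. The construction has one more parameter, an integer $r\ge L+\log(8/\epsilon)$. We set
$$R=32,\qquad S=\frac{r\Delta^2}{\eta},\qquad \theta=\frac rS=\frac{\eta}{\Delta^2},\qquad Q=(S+1)^{3R+4}.$$

**Blocks.** There are four *headers*, numbered $0,1,2,3$, and $r$ *tables*, each with $R$ rows and three columns. The *cell* $(h,i,c)$ is in table $h$, row $i$, and column $c$. Headers and cells are called *blocks*.

A *filling* for an equation $e$ gives each cell an entry $y_{h,i,c}\in\mathbb F_q$ so that, in every table, the three column sums satisfy $e$. The *plain content* of the blocks is as follows.

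- Cell $(h,i,c)$ holds $y_{h,i,c}$.
- Header $c\in\{1,2,3\}$ holds the name of the variable $x_c(e)$.
- Header $0$ holds the index of $e$ and all the *row checks* $\sum_c\lambda_c(e)y_{h,i,c}$.

The row checks of each table add up to $b(e)$.

**Tags.** We next add tags. Their purpose is to make unwanted kinds of subsets few in number.

Call a pair $(N,H)$ *bad* if $\emptyset\ne N\subseteq\{0,1,2,3\}$, $H\subseteq\{1,2,3\}$, and $N\cup H\supseteq\{1,2,3\}$. A *key* $\omega$ consists of the following independently chosen components.

1. For every two cells in the same table and in different rows, an element of $\mathbb Z_Q$. Both cells receive it.
2. For every bad pair $(N,H)$, an element $v_0\in\mathbb Z_Q$ and an array $(v_{h,i,c})$ over $\mathbb Z_Q$, indexed by the cells with $c\in H$. We require $\sum_i v_{h,i,c}=v_0$ for all $h$ and all $c\in H$. Each header in $N$ receives $v_0$ and the whole array. Each cell with $c\in H$ receives its own entry.

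The *tag* $\tau_p(\omega)$ of a block $p$ is everything it receives. The keys form an abelian group $\Omega$, and each $\tau_p$ is a homomorphism.

Let $E$ be a set of blocks, which we think of as erased. Let $N(E)$ be its set of headers. Let $H(E)$ be the set of those $c$ for which $E$ meets column $c$ in every table. Call $E$ *bad* if $(N(E),H(E))$ is a bad pair. A table has a *conflict* if $E$ meets two of its rows. Let $z(E)$ be the number of tables with a conflict, plus one if $E$ is bad.

**Lemma 2.** *As $\omega$ ranges over $\Omega$, the tuple $(\tau_p(\omega))_{p\notin E}$ takes at most $|\Omega|Q^{-z(E)}$ values. If $z(E)=0$, the tuple determines $\omega$.*

*Proof.* Each table with a conflict loses both copies of some component of the first kind. If $E$ is bad, consider the component for $(N(E),H(E))$. In every table, choose an erased cell in each column $c\in H(E)$. Adding a constant to $v_0$ and to the chosen entries changes no tag outside $E$. These changes concern different components, so the kernel of the tuple map has at least $Q^{z(E)}$ elements.

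Suppose $z(E)=0$. Every component of the first kind survives in some cell. Consider the component for a bad pair $(N,H)$. If a header of $N$ survives, it holds the whole component. Otherwise $N\subseteq N(E)$. As $E$ is not bad, some $c\in\{1,2,3\}$ lies outside $N(E)\cup H(E)$. Then $c\in H$, and column $c$ is intact in some table, which gives $v_0$. No column has lost more than one cell, so the whole array is determined. □

A *word* is a triple $(e,y,\omega)$ consisting of an equation, a filling for it, and a key. It gives each block $p$ a *content*, namely its plain content together with its tag. We encode the possible contents of $p$ injectively in $\mathbb Z_{M_p}$, where $M_p\ge Q$. We can take $M_p=qQ^{O(1)}$ for cells and $M_p\le m(qQ)^{O(r)}$ for headers.

**Items.** Block $p$ has $S_p$ *slots*, where $S_p=S$ for cells and $S_p=\Delta$ for headers. The total number of slots is $d=3rRS+4\Delta$. The items are the triples $(p,s,g)$, where $s$ is a slot of $p$ and $g\in\mathbb Z_{M_p}$ is a *share*.

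A set $X$ of items is *proper* if it has at most one item in each slot. For a proper set $X$ we use the following terms.

- A block is *complete* if all its slots are occupied. Its content is then the sum of its shares.
- $E(X)$ is the set of incomplete blocks.
- The *view* of $X$ is the list of contents of its complete blocks.
- $X$ is *tight* if each incomplete block has exactly one empty slot.

Put $F=\prod_pM_p^{S_p-1}$, and define the *weight* $w(E)=\prod_{p\in E}S_p$.

**Lemma 3.** *Fix $E$ and contents for the blocks outside $E$. Exactly $Fw(E)$ tight sets, and at most $(1+\eta)Fw(E)$ proper sets, have $E(X)=E$ and this view.*

*Proof.* A complete block with a given content has $M_p^{S_p-1}$ states. A block with one empty slot has $S_pM_p^{S_p-1}$ states. An incomplete block has
$$(M_p+1)^{S_p}-M_p^{S_p}\le S_pM_p^{S_p-1}(1+1/Q)^{S_p}$$
states. Finally $(1+1/Q)^d\le1+\eta$, because $d\le100S^2$, $Q>S^{100}$, and $S\ge1/\eta$. □

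**The collection.** A *selection* $I=(i_1,\dots,i_r)$ picks one row in each table. Let $E_I$ be the set of the $3r$ cells in these rows. A *core set* is a tight set $X$ such that $E(X)=E_I$ for some $I$ and the view of $X$ agrees with some word. Let $\mathcal C$ be the collection of core sets, and let $\mathcal D$ consist of all their subsets.

Fix $I$ and $e$. There are $W=q^{3r(R-1)}$ ways to choose entries $y^\circ$ for the cells outside $E_I$. Given $y^\circ$ and any solution of $e$, exactly one filling extends $y^\circ$ and has that solution as its column sums in every table. All fillings that extend $y^\circ$ have the same row checks, since the checks of a table add up to $b(e)$.

As $z(E_I)=0$, it follows that the views of core sets with selection $I$ correspond bijectively to the triples $(e,y^\circ,\omega)$. We define
$$k=mW|\Omega|F,\qquad \Pi=(RS^3)^r.$$
By Lemma 3, $|\mathcal C|=k\Pi$. The reduction outputs $(\mathcal D,k)$.

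### 3.3 From an assignment to a summary

**Lemma 4.** *For every system, $|\mathcal D|\le(1+3\eta)|\mathcal C|$. If the system has value at least $1-1/\Delta$, then some $k$-spanned collection $\mathcal A\supseteq\mathcal D$ has $|\mathcal A|\le(1+43\eta)|\mathcal C|$.*

*Proof.* Choose a solution $a(e)\in\mathbb F_q^3$ for each equation $e$. Call a word *honest* if all its tables have column sums $a(e)$. There are $mW|\Omega|$ honest words. For each of them, take as spanners the $F$ proper sets in which every block is complete and has the content given by the word. Let $\mathcal A$ be the collection spanned by these $k$ sets.

A proper set belongs to $\mathcal A$ exactly when its view agrees with an honest word, since an incomplete block can be completed to any content. Every core view agrees with an honest word, so $\mathcal D\subseteq\mathcal A$.

Let $\mathcal A_E=\{X\in\mathcal A:E(X)=E\}$. Lemmas 2 and 3 give
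$$|\mathcal A_E|\le(1+\eta)\,k\,w(E)\,Q^{-z(E)}.\tag{1}$$
We divide the sets $E$ into five classes. The *contribution* of a class is the sum of $|\mathcal A_E|$ over the class, divided by $(1+\eta)k\Pi$.

*Class 1: $E=E_I$ for some $I$.* The contribution is at most $1$.

*Class 2: $z(E)\ge1$.* Within one table, the sets of cells without a conflict have total weight at most $\beta=R(S+1)^3$. Those with a conflict have total weight at most $(S+1)^{3R}=\nu Q$, where $\nu=(S+1)^{-4}$. The sets of headers have total weight $(\Delta+1)^4$. Therefore
$$\sum_{z(E)\ge1}w(E)Q^{-z(E)}\le(\Delta+1)^4\left[(\beta+\nu)^r-\beta^r+\frac{\beta^r}{Q}\right]\le3r\nu(\Delta+1)^4\beta^r.$$
Since $\beta^r\le e^{3\theta}\Pi\le2\Pi$, the contribution is at most $96r\Delta^4/S^4\le\eta$.

These two classes already account for $\mathcal D$. Indeed, for $X\in\mathcal D$ the set $E(X)$ contains some $E_I$. Any further cell creates a conflict, and any further header makes it bad. Hence $|\mathcal D|\le(1+\eta)^2k\Pi$, which proves the first claim.

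For the second claim, take an assignment that violates at most $m/\Delta$ equations. Let $a(e)$ follow this assignment on every equation it satisfies. Since $|V_c|=m/\Delta$, for each $c$ we have
$$|\{(x_c(e),a_c(e)):e\}|\le2m/\Delta.\tag{2}$$

Every remaining $E$ has no conflict, so its cells are obtained from some $E_I$ by restoring $u$ cells. We have $u\ge1$, as the case $u=0$ belongs to the first two classes. For a given $u$, these sets of cells have total weight at most
$$R^r\binom{3r}{u}S^{3r-u}\le(3\theta)^u\,\Pi.$$

*Class 3: $u\ge2$.* By (1), the contribution is at most $2(3\theta)^2(\Delta+1)^4\le288\eta^2\le\eta$.

*Class 4: $u=1$, and at most two headers are erased.* By (1), the contribution is at most $3\theta(1+4\Delta+6\Delta^2)\le33\eta$.

*Class 5: $u=1$, and at least three headers are erased.* Let the restored cell be in column $c$. Then $H(E)$ consists of the other two columns. Since $E$ is not bad, the only surviving header is header $c$. Outside $E$, an honest word is thus determined by $x_c(e)$, $a_c(e)$, $y^\circ$, and $\omega$. By (2), the bound (1) improves by a factor $2/\Delta$. The contribution is at most $(2/\Delta)\cdot3\theta\Delta^3=6\eta$.

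In total, $|\mathcal A|\le(1+\eta)(1+41\eta)|\mathcal C|\le(1+43\eta)|\mathcal C|$. □

### 3.4 From a summary to an assignment

In this subsection, $\mathcal A$ is any $2^rk$-spanned collection with $J(\mathcal A,\mathcal D)\ge\epsilon$. We assume nothing about the form of its spanners. We have $|\mathcal A|\le|\mathcal D|/\epsilon$ and $|\mathcal A\cap\mathcal D|\ge\epsilon|\mathcal D|$. The first part of Lemma 4 then gives
$$|\mathcal A|\le\frac2\epsilon|\mathcal C|,\qquad|\mathcal A\cap\mathcal C|\ge\frac\epsilon2|\mathcal C|.\tag{3}$$

Let $Z$ be a proper set. Call table $h$ *rich* in $Z$ if the core subsets of $Z$ select at least three different rows of that table.

**Lemma 5.** *At least $\epsilon|\mathcal C|/4$ core sets are each contained in some proper set $Z\in\mathcal A$ with at least $r/2$ rich tables.*

*Proof.* The *excess* of a set is its size minus the number of slots it occupies. For each $X\in\mathcal A\cap\mathcal C$, fix a spanner $Z_X\supseteq X$. In each slot occupied by $Z_X$, mark one of its items, choosing the item of $X$ if there is one.

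For each unmarked item of $Z_X$, add to $X$ that item and the marked item of the same slot. The resulting sets belong to $\mathcal A$ and are distinct. Their number is the excess of $Z_X$. Each has exactly one slot with two items, and $X$ is recovered by deleting one or both of them. So a set of $\mathcal A$ arises from at most three sets $X$.

By (3), the excesses of the sets $Z_X$, summed over $X$, total at most $6|\mathcal C|/\epsilon$. Hence $Z_X$ has excess greater than $L$ for at most $\epsilon|\mathcal C|/8$ sets $X$.

A set of excess at most $L$ has at most $2^L$ maximal subsets with no two items in one slot. Thus at most $2^{L+r}k$ proper sets of $\mathcal A$ together contain at least $3\epsilon|\mathcal C|/8$ core sets.

If a proper set has fewer than $r/2$ rich tables, its core subsets use at most $(2R)^{r/2}=R^r4^{-r}$ selections. For each selection it has at most $S^{3r}$ core subsets, since such a subset is determined by its empty slots. The sets of this kind in our list therefore contain at most
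$$2^{L+r}k\cdot4^{-r}\Pi=2^{L-r}|\mathcal C|\le\epsilon|\mathcal C|/8$$
core sets. The lemma follows. □

The next lemma shows that a rich table stores a solution, and stores it under the right key.

**Lemma 6.** *Let $X$ be a core set with selection $I$ and view given by $(e,y^\circ,\omega)$. Let $Z\supseteq X$ be proper, and let table $h$ be rich in $Z$. Then every cell $p$ of table $h$ is complete in $Z$ and has tag $\tau_p(\omega)$. Moreover, the column sums of this table satisfy $e$.*

*Proof.* Put $i=i_h$. Choose core sets $X',X''\subseteq Z$ that select rows $i',i''$ of table $h$, with $i,i',i''$ distinct. A block that is complete in a subset of $Z$ is complete in $Z$, with the same content. Hence $X,X',X''$ have the same headers. Also, all of table $h$ is complete in $Z$: row $i$ by $X'$, and the other rows by $X$.

Row $i$ matches its check in header 0 because it does so in $X'$. The other rows match their checks because they do so in $X$. The checks add up to $b(e)$, so the column sums satisfy $e$.

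The tags outside row $i$ are those of $X$. Consider a cell $p$ of row $i$. Every key component of the second kind is stored whole in a header. So the key of $X'$ agrees with $\omega$ on these components, and $p$ holds the correct entries.

Now consider the component of the first kind shared by $p$ and a cell $p'$. The cell $p'$ is outside row $i$, so it holds the element prescribed by $\omega$. In at least one of $X'$ and $X''$, both $p$ and $p'$ are complete. Thus $p$ holds the same element. □

**Lemma 7.** *If such a collection $\mathcal A$ exists, the system has value at least $\zeta$.*

*Proof.* Choose a *context* $\xi$ uniformly at random. It consists of

- a table $h$, a selection $I$, entries $y^\circ$ outside $E_I$, and a key $\omega$;
- for each block $p$, a slot $s_p$ and a share for each of the other slots of $p$.

A context turns any assignment of contents to some of the blocks into a tight set. Take all the chosen shares and, for each assigned block $p$, add the item in slot $s_p$ that produces the assigned content. Fix such an assignment, with $E$ as its set of unassigned blocks. Over the choice of slots and shares, each of the $Fw(E)$ tight sets with this view is equally likely.

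For an equation $e$, let $X_\xi(e)$ be the core set obtained from the view given by $I$ and $(e,y^\circ,\omega)$. If $e$ is uniformly random, then $X_\xi(e)$ is uniform in $\mathcal C$ and independent of $h$.

For $x\in V_c$ and $a\in\mathbb F_q$, let $Y_\xi(x,a)$ be the tight set obtained from the following plain contents, with tags taken from $\omega$.

- The cells outside $E_I$ hold $y^\circ$.
- Header $c$ holds the name $x$.
- Cell $(h,i_h,c)$ holds the entry that makes its column sum equal to $a$.

All other blocks are unassigned. Define the list
$$\Lambda_\xi(x)=\{a:Y_\xi(x,a)\in\mathcal A\}.$$
It depends on the context and the variable, but not on any equation.

*The lists often contain a solution.* By Lemma 5, with probability at least $\epsilon/8$ over $\xi$ and $e$, the set $X_\xi(e)$ lies in a proper $Z\in\mathcal A$ in which table $h$ is rich. By Lemma 6, the column sums $(a_1,a_2,a_3)$ of this table satisfy $e$.

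All items of $Y_\xi(x_c(e),a_c)$ but one belong to $X_\xi(e)$. The remaining item completes the cell $(h,i_h,c)$, and by Lemma 6 it gives that cell the content it has in $Z$. So this item belongs to $Z$ too. Hence $a_c\in\Lambda_\xi(x_c(e))$ for $c=1,2,3$.

*The lists are short.* Consider a set $Y$ of the form $Y_\xi(x,a)$. It satisfies $z(E(Y))=0$, so by Lemma 2 it determines $\omega$. It also determines $x,a,h,I$, and $y^\circ$. Its incomplete blocks have weight $S^{3r-1}\Delta^3$. Therefore
$$\sum_{x,a}\Pr_\xi[Y_\xi(x,a)=Y]=\frac1{rR^rW|\Omega|\cdot FS^{3r-1}\Delta^3}=\frac{m}{|\mathcal C|\,\theta\Delta^3}=\frac{m}{|\mathcal C|\,\eta\Delta}.$$
Sum over the sets $Y\in\mathcal A$ of this form. Using regularity and (3), we get
$$\mathbb E_{\xi,e}\sum_{c=1}^3|\Lambda_\xi(x_c(e))|=\frac\Delta m\,\mathbb E_\xi\sum_x|\Lambda_\xi(x)|\le\frac{|\mathcal A|}{\eta|\mathcal C|}\le\frac2{\epsilon\eta}.$$
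By Markov's inequality, the three lists have total length greater than $\ell$ with probability at most $\epsilon/16$.

Hence, for some $\xi$, a fraction at least $\epsilon/16$ of the equations have lists of length at most $\ell$ that contain a solution. Give each variable an independent random member of its list, or any value if the list is empty. The expected fraction of satisfied equations is at least $\epsilon/(16\ell^3)=\zeta$. □

### 3.5 The hardness theorem

We can now prove the main result.

**Theorem 1.** *For all fixed $0<\epsilon<1/2$ and $0<\gamma<1/2$, the problem* Gap$(\epsilon,\rho)$ *is NP-hard with $\rho=2^{(\log|\mathcal D|)^\gamma}$. For every fixed $\rho\ge1$, it is NP-hard even when the sets of $\mathcal D$ have size bounded by a constant depending only on $\epsilon$ and $\rho$.*

*Proof.* By Lemmas 4 and 7, the construction maps the two cases of Lemma 1 to the two cases of Gap$(\epsilon,2^r)$.

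The number of proper sets is $\prod_p(M_p+1)^{S_p}$. There are $O(r^2)$ cell slots, each with $\log M_p=O(\log r)$. There are $O(1)$ header slots, each with $\log M_p=O(\log m+r\log r)$. All constants depend only on $\epsilon$. So there are at most $m^{O(1)}2^{O(r^2\log r)}$ proper sets, and no more words than that. We can list $\mathcal D$ in time polynomial in this bound.

Choose $\gamma<\gamma'<1/2$ and put $r=\lceil(\log m)^{\gamma'}\rceil$. The reduction then takes polynomial time, and $\log|\mathcal D|=O(\log m)$. For large $m$ we have both $r\ge L+\log(8/\epsilon)$ and $r\ge(\log|\mathcal D|)^\gamma$. Smaller systems can be solved by exhaustive search.

For fixed $\rho$, take a constant $r\ge\max\{\log\rho,\,L+\log(8/\epsilon)\}$. Every set of $\mathcal D$ then has at most $d=O(1)$ items. □

**Corollary 1.** *Fix $0<\delta<1$ and $0<\gamma<1/2$. Unless P = NP, no polynomial-time algorithm can always return at most $2^{(\log|\mathcal D|)^\gamma}k$ spanners whose collection $\mathcal A$ meets any one of the following guarantees. Here $\mathcal A^*$ ranges over the $k$-spanned collections.*

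1. *$\mathrm{net}(\mathcal A)\ge\delta\max\mathrm{net}(\mathcal A^*)$.*
2. *$|\mathcal A\triangle\mathcal D|\le\delta^{-1}\min|\mathcal A^*\triangle\mathcal D|+(1-\delta)|\mathcal D|$.*
3. *$|\mathcal A\setminus\mathcal D|\le|\mathcal D|/\delta$, and $|\mathcal A\cap\mathcal D|\ge\delta\max\{|\mathcal A^*\cap\mathcal D|:|\mathcal A^*\setminus\mathcal D|\le\delta|\mathcal D|\}$.*

*Proof.* Put $\epsilon=\delta^2/4$ and consider a Yes instance. Either of the first two guarantees gives $\mathrm{net}(\mathcal A)\ge\delta|\mathcal D|/2$. Then $|\mathcal A\cup\mathcal D|\le2|\mathcal D|$, so $J(\mathcal A,\mathcal D)\ge\delta/4$. The third guarantee gives $J(\mathcal A,\mathcal D)\ge\delta/(1+1/\delta)\ge\delta^2/2$. Thus testing whether $J(\mathcal A,\mathcal D)\ge\epsilon$ decides the gap problem.

This test takes polynomial time. If some spanner has more than $|\mathcal D|/\epsilon$ subsets, the answer is no. Otherwise we can list $\mathcal A$. □

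## 4. SHORT SUMMARIES

We now turn to small $k$. Following [1], let $\mathcal D_1$ be the collection of sets $Z$ with false-positive ratio below one, that is, with $\mathrm{net}(\mathcal P(Z))>0$. By [1, Lemma 2], every such set is the union of two sets of $\mathcal D$. So $\mathcal D_1$ can be listed in polynomial time. A correlation inequality shows that no other spanners are needed.

**Fact 3** (Harris [10], Kleitman [16]). *If $\mathcal X\subseteq\mathcal P(Z)$ is downwards closed and $\mathcal Y\subseteq\mathcal P(Z)$ is upwards closed in $\mathcal P(Z)$, then $|\mathcal X\cap\mathcal Y|\le|\mathcal X||\mathcal Y|/2^{|Z|}$.*

**Lemma 8.** *For every downwards closed $\mathcal A$ and every set $Z$,*
$$\mathrm{net}(\mathcal A\cup\mathcal P(Z))-\mathrm{net}(\mathcal A)\le\max\{0,\mathrm{net}(\mathcal P(Z))\}.$$
*In particular, some $k$-spanned collection of maximum net coverage has all its spanners in $\mathcal D_1$.*

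*Proof.* The collection $\mathcal Y=\mathcal P(Z)\setminus\mathcal A$ is upwards closed in $\mathcal P(Z)$. The left-hand side equals $2|\mathcal Y\cap\mathcal D|-|\mathcal Y|$. By Fact 3, this is at most $|\mathcal Y|\,2^{-|Z|}\,\mathrm{net}(\mathcal P(Z))$, which gives the inequality. Removing a spanner outside $\mathcal D_1$ therefore never lowers the net coverage. □

Trying all $k$-tuples from $\mathcal D_1$ takes time $|\mathcal D|^{O(k)}$. To do better, we show that few spanners can make a noticeable difference. For an integer $K\ge2$, call $Z$ *useful* if $\mathrm{net}(\mathcal P(Z))\ge|\mathcal D|/K$.

**Lemma 9.** *There are at most $2K(2K\log|\mathcal D|+1)^{4\log(2K)}$ useful sets.*

*Proof.* Let $Z$ be useful. The number of sets of $\mathcal D$ that contain a given item of $Z$ is at least
$$|\mathcal P(Z)\cap\mathcal D|-2^{|Z|-1}=\tfrac12\mathrm{net}(\mathcal P(Z))\ge\frac{|\mathcal D|}{2K}.$$
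Every set of $\mathcal D$ has at most $\log|\mathcal D|$ items. Hence at most $2K\log|\mathcal D|$ items occur in useful sets.

Put $t=4\log(2K)$. A useful set satisfies $2^{|Z|}<2|\mathcal D|$. So two useful sets with $|Z\triangle Z'|>t$ have
$$2^{|Z\cap Z'|}=2^{(|Z|+|Z'|-|Z\triangle Z'|)/2}<\frac{|\mathcal D|}{2K^2}$$
common subsets. Suppose there were $2K$ useful sets with all pairwise differences larger than $t$. The number of sets of $\mathcal D$ that they cover would be at least
$$2K\cdot\frac{|\mathcal D|}{K}-\binom{2K}2\frac{|\mathcal D|}{2K^2}>|\mathcal D|,$$
which is impossible.

A maximal family with such pairwise differences therefore has fewer than $2K$ members. Every useful set differs from one of them in at most $t$ of the relevant items. □

**Theorem 2.** *Given the full list $\mathcal D$, an integer $k\ge1$, and $0<\epsilon<1/2$, one can find a $k$-spanned collection $\mathcal A$ such that*
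$$|\mathcal A\triangle\mathcal D|\le|\mathcal A^*\triangle\mathcal D|+\epsilon|\mathcal D|$$
*for every $k$-spanned $\mathcal A^*$. The algorithm is deterministic and takes time $2^{O(k\log^2(k/\epsilon))}|\mathcal D|^{O(1)}$.*

*Proof.* Put $K=\lceil k/\epsilon\rceil$. List the useful sets, which all lie in $\mathcal D_1$. Try every choice of at most $k$ of them, and return the best. By Lemma 8, deleting the spanners of $\mathcal A^*$ that are not useful lowers its net coverage by at most $k|\mathcal D|/K\le\epsilon|\mathcal D|$. This proves the guarantee.

Each choice can be evaluated in time polynomial in $k$ and $|\mathcal D|$. By Lemma 9, there are at most $(K\log(2|\mathcal D|))^u$ choices, for an integer $u=O(k\log K)$. For all $n\ge1$ we have $(\ln n)^u\le u!\,n$, and hence $(\log n)^u\le(2u)^un$. The number of choices is thus at most $2(2uK)^u|\mathcal D|=2^{O(k\log^2K)}|\mathcal D|$. □

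For $\epsilon\le1/3$, this algorithm decides Gap$(\epsilon,1)$. The exponential dependence on a power of $k$ is necessary if we assume the Exponential Time Hypothesis, which rules out solving 3SAT on $n$ variables in time $2^{o(n)}$.

**Corollary 2.** *Assume the Exponential Time Hypothesis. For every $0<\epsilon<1/2$ there is a constant $C$ such that* Gap$(\epsilon,1)$ *cannot be decided in time $2^{k^{1/C}}|\mathcal D|^{O(1)}$, even on instances with $k\le(\log|\mathcal D|)^C$.*

*Proof.* Theorem 1 maps a formula on $n$ variables to an instance with $k,|\mathcal D|\le n^{C/2}$, for some constant $C$. Take a set $B$ of $\lceil\sqrt n\,\rceil$ new items, and let $\mathcal D'=\{X\cup Y:X\in\mathcal D,\ Y\subseteq B\}$.

Adding $B$ to each spanner shows that Yes instances remain Yes instances. In a No instance, let $\mathcal A'$ be $k$-spanned. For each $Y\subseteq B$, the collection $\mathcal A_Y=\{X\subseteq U:X\cup Y\in\mathcal A'\}$ is $k$-spanned. So $|\mathcal A_Y\cap\mathcal D|<\epsilon|\mathcal A_Y\cup\mathcal D|$. Summing over $Y$ gives $J(\mathcal A',\mathcal D')<\epsilon$.

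We have $k\le(\log|\mathcal D'|)^C$, and the stated running time on $(\mathcal D',k)$ is $2^{O(\sqrt n)}$. □

## 5. RELATED WORK

The closest work is [1], which introduced the model, proved that exact maximization of coverage is NP-hard, and bounded the size of $\mathcal D_1$. Mielikäinen [17] proved hardness results for choosing subcollections under losses based on frequencies. Xin et al. [20] and Yan et al. [21] studied summaries that also approximate supports. We know of no earlier inapproximability result for Problem 1 under the measures of Section 2.

For general set systems, balancing covered positives against covered negatives is known to be hard. See Red-Blue Set Cover [6] and Positive-Negative Partial Set Cover [18]. Our use of false positives to pay for variable–value pairs follows the usual approach to such problems. In those problems, however, the reduction chooses both the permitted sets and their elements. Here every set is a permitted spanner, all its subsets count, and the positives must be downwards closed.

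After complementing the variables, a $k$-spanned collection is a monotone DNF formula with $k$ terms. Theorem 1 thus concerns approximating a monotone function by a short monotone DNF, with error measured relative to the number of satisfying assignments. The hardness of exact DNF minimization [3, 9] relies on non-monotone functions, since the exact monotone problem is trivial. Blais et al. [5] study the size of DNF approximators of monotone functions. Learning and testing DNF in relative error are studied in [7, 8].

The shares and tags use standard ideas from secret sharing, including the replication of pieces in the scheme of Ito, Saito, and Nishizeki [15]. Revealing all rows but one of a shared witness is familiar from zero-knowledge proofs [14]. Hirahara [12] used secret sharing to prove hardness of learning programs. Finally, Badanidiyuru, Kleinberg, and Lee [4] gave a fixed-parameter approximation scheme for maximum coverage in set systems of bounded dimension, without false positives.

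## 6. CONCLUDING REMARKS

The algorithm of [1] limits the false positives of each spanner separately. Our results show that this modeling choice is essential. Once false positives are counted for the summary as a whole, it is NP-hard to tell an almost exact summary from the absence of any useful one. For additive approximation, and under the Exponential Time Hypothesis, the transition from easy to hard occurs at a polylogarithmic value of $k$.

We have not determined how many extra spanners restore tractability. The exponent $1/2$ in Theorem 1 arises because $r$ tables need about $r^2$ slots. It remains open whether $k^{O(1)}$ spanners allow a polynomial-time algorithm to approach the error of the best $k$. It is also open whether Theorem 2 extends to the case where only the border is given.
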